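# Beyond Independent Arms: Geometry and the Cost of Offline Attacks on Warm-Start Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng et al. (2026) showed that forcing an arm at the lower reward boundary on warm-start UCB takes $\Theta(T^{2/3}(K\log T)^{1/3})$ fake offline records, two thirds of which promote the target. We determine how far these laws extend when the arms share $d$ features and the learner is LinUCB. On every fixed finite action set, the optimal cost is asymptotically within a factor $4^{1/3}$ of their formula with $K-1$ replaced by $d$, however many competitors there are and however small the target's margin is. The attack rests on a new variant of the Kiefer–Wolfowitz theorem. On curved action sets both laws fail. For the $\ell_p$ ball with $1<p\le2$, we find the optimal cost with its leading constant: the exponent is $(p+1)/(p+2)$ and the promotion share is $2/(p+2)$. The Euclidean exponent $3/4$ is the largest possible for a convex body. The finite-set bounds extend to linear Thompson Sampling.

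## 1 Introduction

A bandit learner that starts from a historical log can be misled by fake records in that log. The hardest target to promote is an arm whose mean equals the lowest valid reward, since no competitor can be given a worse rating. For $K$ independent arms, Zeng et al. (2026) found the optimal attack on UCB in this case. It raises the target's estimate to a small threshold and pushes every competitor's index below it.

Their lower bound charges each competitor separately. Recommender systems, however, usually describe items by features, so one fake record changes the estimates of many items. This may help the attacker, but it also creates an obstacle. Giving every competitor the lowest rating is generally inconsistent with a linear model, and the resulting fit can rank a competitor above the target. We therefore ask:

*How far can shared features lower, or raise, the cost of a bounded offline attack?*

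Table 1 gives the answer. For a learner with confidence radius $\beta$ at the horizon $T$, write
$$\Lambda_T\triangleq3\left(\frac{d\beta^2T^2}{4}\right)^{1/3}.$$

**Table 1.** Leading-order optimal cost for a target at the lower reward boundary.

| Action set | Cost | Promotion share |
|---|---|---|
| $K$ independent arms (Zeng et al., 2026) | $\Lambda_T$ with $d=K-1$ | $2/3$ |
| Any finite set in $\mathbb R^d$ | between $\Lambda_T$ and $4^{1/3}\Lambda_T$ | above $1/5$ |
| Any solid polytope | $\Lambda_T$ | $2/3$ |
| $\ell_p$ ball, $1<p\le2$ | $\Theta(T^{\frac{p+1}{p+2}}\beta^{\frac2{p+2}})$, exact constant | $2/(p+2)$ |
| Any convex body | between $\Lambda_T$ and $O(T^{3/4}\beta^{1/2})$ | not determined |

### 1.1 Our Contributions

- We replace the number of arms by the dimension. The lower bound $\Lambda_T$ holds for every compact action set, and an attack matches it within a factor $1.59$ on every finite set.
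- We show that the exponent $2/3$ and the $2:1$ allocation are not universal. Convex bodies realize every exponent in $[2/3,3/4]$ and no other. Every promotion share in $[1/2,2/3]$ occurs.
- We locate the transition between the two behaviors on the regular $K$-gon. Up to logarithms, the cost passes from $T^{2/3}$ through $(KT)^{4/7}$ to $T^{3/4}$ as $K$ grows.
- We prove upper and lower bounds for linear Thompson Sampling within the same factor $4^{1/3}$.

### 1.2 Related Work

**Adversarial Attacks.** Jun et al. (2018) and Liu and Shroff (2019) studied reward poisoning with independent arms. Zeng et al. (2025) introduced fake data injection. The closest work is Zeng et al. (2026). We take from it the attack model, the use of a threshold, and the plan of proving a product inequality at the last target pull.

For linear models, Ma et al. (2018) edit historical rewards to force a decision before the next policy update, and Garcelon et al. (2020) attack online. Wang et al. (2022) characterize online attackability by a margin and ask for matching cost bounds. Our bounds concern offline injection, so they do not settle that question in their model.

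**Geometry of Linear Bandits.** Optimal designs (Kiefer and Wolfowitz, 1960) are a standard tool for controlling confidence widths. Our design must also control a misspecified least-squares fit. It rescales the arms along their rays, an idea familiar from Forster (2002). Banerjee et al. (2023) show that curvature forces low-regret learners to gather order $\sqrt T$ information in every direction. The same scale appears in our bound for the Euclidean ball.

## 2 Warm-Start Bandit Setup

The action set $\mathcal X\subset\mathbb R^d$ is compact. Pulling $x$ gives an independent reward in $[0,1]$ whose mean $\mu(x)$ is affine in $x$. The learner receives an offline log $(x_s,r_s)_{s\le T_0}$ and plays rounds $T_0+1,\dots,T$.

**LinUCB Specialization.** Let $\phi(x)=(1,x)$ and $V_t=\sum_{s<t}\phi(x_s)\phi(x_s)^\top$. Let $\hat\mu_t$ be the affine least-squares fit to the records before round $t$. LinUCB (Li et al., 2010) selects a maximizer of
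$$u_t(x)\triangleq\hat\mu_t(x)+\beta_t\|\phi(x)\|_{V_t^{-1}},\qquad \beta_t=c\sqrt{\log t}.$$
Here $\|w\|_A^2=w^\top Aw$, the constant $c>0$ is arbitrary, and ties may be broken in any way. We write $\beta=\beta_T$.

Suppose $\mathcal X$ consists of $K=d+1$ affinely independent points. Then $\hat\mu_t$ gives the empirical means, and an arm with $n$ records has bonus $\beta_t/\sqrt n$. With $c=3\sigma$, this is exactly the UCB learner of Zeng et al. (2026).

## 3 Offline Attack Model

We translate the target to the origin and call all other arms *competitors*. The attacker knows $\mathcal X$, $T$, the learner and the clean log. Before deployment it appends records from $\mathcal X\times[0,1]$ to that log.

**Definition 3.1 (Cost and Promotion).** The cost $C$ is the number of fake records. The promotion $P$ is the sum of their rewards, and $P/C$ is the promotion share.

**Definition 3.2 (Success).** Fix $\delta\in(0,1/2)$. An attack is successful with tolerance $\xi$ if, with probability at least $1-\delta$, competitors are pulled in at most $\xi$ online rounds. Let $C_T^\star(\xi)$ be the least cost of such an attack.

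**Assumption 3.3.** The arms in the clean log affinely span $\mathbb R^d$. Unless stated otherwise, $\mu(0)=0$, and $c$, $\mathcal X$, the reward distributions and the clean log stay fixed as $T\to\infty$.

Call the target *selectable* if it maximizes the index for at least one log. No attack can force any other target, so Table 1 refers to selectable targets. In a finite set, these are exactly the vertices of the convex hull, by Theorem 4.2 and criterion (3) below.

## 4 Attack Strategies

### 4.1 Attack on LinUCB with Finitely Many Arms

The attack gives reward $1$ to the target and reward $0$ to competitors. The following lemma chooses the proportions of the zeros.

**Lemma 4.1 (Suppression Design).** Let $x_1,\dots,x_k$ span $\mathbb R^d$, and suppose some linear function is positive on all of them. There are weights $n_i\ge0$, with $G_0=\sum_in_ix_ix_i^\top$ invertible, and a linear function $f$ such that
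$$\sum_in_i\bigl(f(x_i)-1\bigr)x_i=0,\qquad \|x_i\|_{G_0^{-1}}\le f(x_i)\ \text{ for all } i,\qquad \sum_in_i\le4d.$$

The first condition says that $f$ is the weighted least-squares fit to the constant $1$. The learner's estimated gaps will be proportional to $f$. The second says that each gap covers that arm's confidence width.

**Theorem 4.2.** Let $\mathcal X$ be finite, with the target a vertex of its convex hull. There is an attack with binary rewards and
$$C\le\bigl(4^{1/3}+o(1)\bigr)\Lambda_T$$
under which LinUCB selects the target in every online round, whatever the genuine rewards are. The factor $4^{1/3}$ improves to $1$ if the competitors lie on a hyperplane that misses the target. The factor $1$ also holds if $\mathcal X$ is a solid polytope with the target as a vertex.

*Proof Sketch.* Holding the target's estimate above $\rho$ takes about $T\rho$ ones. Lemma 4.1 then suppresses every competitor with at most about $4d\beta^2/\rho^2$ zeros. Optimize over $\rho$.

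**Theorem 4.3.** Suppose that either

1. $\xi=o(\Lambda_T)$, or
2. $\xi=o(T)$, $\mathcal X$ is finite, and every competitor has positive mean.

Then every successful attack of cost $O(\Lambda_T)$ satisfies
$$P^2(C-P)\ge(1-o(1))\tfrac4{27}\Lambda_T^3.\tag{1}$$
All but $o(\Lambda_T)$ of its promotion lies within any fixed distance of the target. In particular, $C_T^\star(\xi)\ge(1-o(1))\Lambda_T$.

*Proof Sketch.* Sum the index comparison over all competitor records. Their leverages add up to $d$, while nonnegative rewards limit the fitted gaps. So about $d\beta^2/\rho^2$ such records are needed.

**Corollary 4.4 (Allocation).** Under the hypotheses of both theorems, every attack of cost $(1+o(1))C_T^\star(\xi)$ has $P/C>1/5$ for large $T$. In the two cases with factor $1$, it has $P/C\to2/3$.

**Remark 4.5.** The factor $1$ is not always attainable. For $\mathcal X=\{0,e_1,e_2,e_3,(e_1-e_2+e_3)/2\}$, we have $\liminf C_T^\star(0)/\Lambda_T>1$.

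The dimension also replaces $K$ away from the boundary.

**Corollary 4.6.** Let $\mathcal X$ be finite, and let the target be a vertex with fixed mean $\Delta>0$ known to the attacker. For large $T$, $C_T^\star(0)=\Theta(d\beta^2/\Delta^2)$, with absolute implied constants.

Appendix A proves these statements.

### 4.2 Attack on LinUCB with Curved Action Sets

Let $d\ge2$ and $1<p\le2$. Write $x=(h,y)\in\mathbb R\times\mathbb R^{d-1}$, and place the target at a pole of the $\ell_p$ ball:
$$\mathcal X_p\triangleq\{(h,y):|1-h|^p+\|y\|_p^p\le1\}.$$
One may take $\mu(x)=h/2$. Set $a=2/p\in[1,2)$ and define
$$\chi_a\triangleq\inf_{\tau>0}\frac{\tau^2+2\tau}{\tau^a},\qquad Q_T\triangleq\frac{(d-1)\beta^aT^{1-a/2}}{\chi_a},\qquad \Lambda_{T,p}\triangleq(a+1)\left(\frac{Q_TT^a}{a^a}\right)^{\frac1{a+1}}.$$
For the Euclidean ball, $\Lambda_{T,2}=\sqrt{2(d-1)\beta}\;T^{3/4}$.

**Theorem 4.7.** For every convex body in $\mathbb R^d$ and every selectable target, $C_T^\star(0)=O(T^{3/4}\beta^{1/2})$.

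**Theorem 4.8.** On $\mathcal X_p$, for every $\xi=o(\Lambda_{T,p})$,
$$C_T^\star(\xi)=(1+o(1))\Lambda_{T,p}=\Theta\!\left(T^{\frac{p+1}{p+2}}(\log T)^{\frac1{p+2}}\right).$$
Every successful attack of cost $(1+o(1))\Lambda_{T,p}$ has $P/C\to2/(p+2)$. All but $o(C)$ of its promotion lies within any fixed distance of the target.

*Proof Sketch.* At distance $\epsilon$ from the target along the boundary, the fitted gap scales as $\epsilon^p$, while the extra variance scales as $\epsilon^2$. Suppressing the worst distance takes $Q_T/\rho^a$ records. Minimizing $T\rho+Q_T/\rho^a$ gives both the cost and the share.

The higher cost also occurs with finitely many arms when their number grows with $T$. Thus the $o(1)$ in Theorem 4.2 cannot be uniform over action sets.

**Theorem 4.9.** Let $\mathcal X$ be the vertex set of a regular $K$-gon inscribed in $\mathcal X_2\subset\mathbb R^2$, with one vertex at the target. The number $K\ge3$ may depend on $T$. Suppose the clean log has $O(1)$ records, one of which has $h\ge1$. Then, uniformly in $K$, $C_T^\star(0)=\Theta(\Psi)$, where
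$$\Psi\triangleq\max\Bigl\{(T\beta)^{2/3},\ \min\bigl\{(KT\beta)^{4/7},\ T^{3/4}\beta^{1/2}\bigr\}\Bigr\}.$$

Up to logarithms, the transitions occur at $K=T^{1/6}$ and $K=T^{5/16}$. Appendix B proves these three theorems.

### 4.3 Extension to Linear Thompson Sampling

Linear Thompson Sampling (Agrawal and Goyal, 2013), with unit variance scale, adds $\mathcal N(0,V_t^{-1})$ noise to the coefficients of $\hat\mu_t$ and maximizes the result.

**Theorem 4.10.** Let $\mathcal X$ be finite with the target a vertex, and define $\Lambda_T$ with $\beta^2=2\log T$. Against linear Thompson Sampling,
$$(1-o(1))\Lambda_T\le C_T^\star(0)\le\bigl(4^{1/3}+o(1)\bigr)\Lambda_T.$$

The proof is in Appendix C.

## 5 Numerical Illustration

We evaluate the leading terms at $T=10^9$ and $c=1.5$; these are not simulations. With $10^4$ independent arms, the cost is $1.5\times10^8$. For a finite set with five features, it lies between $1.2\times10^7$ and $1.8\times10^7$. On the five-dimensional Euclidean ball it is $4.2\times10^7$.

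## 6 Concluding Remarks

On a fixed finite action set, the dimension determines the cost of a bounded offline attack to within a factor $1.59$. Curvature changes the exponent and the allocation, but cannot raise the exponent above $3/4$.

Several questions remain. The best universal factor for finite sets lies in $(1,4^{1/3}]$, and we have not determined it. Lemma 4.1 is proved by a fixed-point argument, which gives no efficient algorithm. Our learner fits an intercept by unconstrained least squares, so we do not cover ridge penalties or clipped predictions. Finally, success means selecting the target itself. On a curved set, steering the learner into a neighborhood of the target may be cheaper.

## Appendix A: Proofs for LinUCB

Fix a round $t$. Let $J$ index the competitor records before $t$. Put $M=|J|$ and $N=t-1-M$, and let $W$ be the total reward of all records before $t$. Define
$$G=\sum_{j\in J}x_jx_j^\top,\qquad \ell(x)=x^\top G^{-1}\sum_{j\in J}x_j,\qquad v(x)=x^\top G^{-1}\sum_{j\in J}r_jx_j.$$
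The functions $\ell$ and $v$ are the linear least-squares fits to the constant $1$ and to the rewards. Hence both $1-\ell(x_s)$ and $r_s-v(x_s)$ are orthogonal, over the log, to every linear function. It follows that
$$D\triangleq\sum_{s<t}(1-\ell(x_s))^2=\sum_{s<t}(1-\ell(x_s))\in[N,t-1],\qquad |\ell(x)|\le\sqrt M\,\|x\|_{G^{-1}}.$$
Assumption 3.3 gives $D>0$. In the features $(1-\ell(x),x)$, the Gram matrix is $\operatorname{diag}(D,G)$. With $\rho=D^{-1}\sum_{s<t}r_s(1-\ell(x_s))$, we therefore have
$$\hat\mu_t=\rho(1-\ell)+v,\qquad \|\phi(x)\|_{V_t^{-1}}^2=\frac{(1-\ell(x))^2}{D}+\|x\|_{G^{-1}}^2.$$

Set
$$\eta=\beta_t/\sqrt D,\qquad z=\rho+\eta=u_t(0),\qquad g=z\ell-v,\qquad b(x)=\beta_t\|x\|_{G^{-1}}.$$
The function $g$ is linear. Omitting the argument $x$,
$$u_t(0)-u_t(x)=g+\eta(1-\ell)-\sqrt{\eta^2(1-\ell)^2+b^2}.\tag{2}$$
For a competitor $b>0$, so
$$u_t(0)\ge u_t(x)\iff g>0\ \text{ and }\ g^2+2\eta g(1-\ell)\ge b^2.\tag{3}$$
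The same equivalence holds with strict inequalities.

Suppose the target is selected. Write $g_j=g(x_j)$ and sum (3) over $J$. The cross term vanishes by orthogonality, and $\sum_J\|x_j\|^2_{G^{-1}}=d$. Thus
$$\sum_Jg_j^2\ge d\beta_t^2.\tag{4}$$
Let $\theta=\sqrt{M/D}$, so that $\eta|\ell|\le\theta b$. Then (2) and (3) also give
$$g\ge(1-\theta)b-\eta,\qquad (1-\theta)b^2\le(1+\theta)g^2+2\eta g.\tag{5}$$

The lower reward bound enters through the next lemma.

**Lemma A.1.** Let $\eta\ge0$ be arbitrary, and put $z=\rho+\eta$ and $g=z\ell-v$. Suppose $g>0$ on all competitors. Let $M_0=|\{j\in J:r_j<2z\}|$. Then $z>0$ and
$$\sum_Jg_j^a\le M_0z^a\quad(1\le a\le2),\qquad \sum_Jr_jg_j\le Mz^2,\qquad Nz\le W+\eta D.$$

*Proof.* Orthogonality gives
$$\sum_Jg_j^2=\sum_J(z-r_j)g_j,\tag{6}$$
so $z>0$. For $q=g_j/z$, we claim
$$q^a\le\mathbf 1\{r_j<2z\}+a\bigl(q^2-q+qr_j/z\bigr).$$
If $r_j\ge2z$, the right side is at least $q^2+q\ge q^a$. Otherwise, since $r_j\ge0$, it is at least
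$$1+a(q^2-q)=(a-1)q^2+(2-a)q+(1-q)^2\ge q^a,$$
by weighted AM–GM. Summing over $J$ and using (6) proves the first bound.

Its case $a=1$ gives $\sum_Jg_j\le Mz$, and (6) then gives the second bound. Finally, sum $\hat\mu_t=z-g-\eta(1-\ell)$ over the log. The fitted values sum to $W$, so
$$W=(N+M)z-\sum_Jg_j-\eta D\ge Nz-\eta D.\qquad\blacksquare$$

### A.1 Upper Bound Proof

We use two classical results.

- **Kiefer–Wolfowitz (1960).** If $w_1,\dots,w_k$ span $\mathbb R^d$ and a probability vector $\pi$ maximizes the determinant of $A=\sum_i\pi_iw_iw_i^\top$, then $\|w_i\|_{A^{-1}}^2\le d$ for all $i$.
- **Kakutani (1941).** A correspondence from a nonempty compact convex set in Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Proof of Lemma 4.1.** Write $f_i=f(x_i)$. For large $U$, the set
$$\mathcal F_U=\Bigl\{f\text{ linear}:\ f_i\ge\tfrac12\text{ for all }i,\ \ \sum_if_i\le U\Bigr\}$$
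is nonempty, compact and convex. For a probability vector $\pi$ and $f\in\mathcal F_U$, put
$$\alpha_i=\frac{d\pi_i}{f_i^2},\qquad w=\sum_i\alpha_i(f_i-1)x_i.$$
Map $(\pi,f)$ to the set of pairs $(\pi',f')$ in which $\pi'$ maximizes $\det(\sum_i\pi_i'x_ix_i^\top/f_i^2)^{1/d}$ and $f'$ minimizes $f'(w)$ over $\mathcal F_U$. Both objectives are jointly continuous. The first is concave in $\pi'$ and the second is linear in $f'$. Kakutani's theorem therefore gives a fixed point $(\pi,f)$.

By linear programming duality,
$$w=\sum_i\lambda_ix_i-\nu\sum_ix_i,\qquad\lambda_i,\nu\ge0,\tag{7}$$
where $\lambda_i>0$ only if $f_i=1/2$, and $\nu>0$ only if $\sum_if_i=U$.

We claim that $\nu=0$ for some $U$. Otherwise, along a sequence $U\to\infty$, the functions $f/U$ converge to a linear $f^\infty$ with $f_i^\infty\ge0$ and $\sum_if^\infty_i=1$. For large $U$, every $i$ with $f_i^\infty>0$ has $f_i>1$ and hence $\lambda_i=0$. The definition of $w$ then gives $f^\infty(w)\ge0$, while (7) gives $f^\infty(w)=-\nu<0$. This proves the claim.

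Take such a $U$ and set $n_i=\alpha_i+2\lambda_i$. Then
$$\sum_in_i(f_i-1)x_i=w-\sum_i\lambda_ix_i=0.$$
Also $G_0\succeq d\sum_i\pi_ix_ix_i^\top/f_i^2\succ0$. Applying Kiefer–Wolfowitz to the points $x_i/f_i$ gives $\|x_i\|_{G_0^{-1}}\le f_i$.

Applying $f$ to the last display gives $\sum_in_if_i(f_i-1)=0$. Since $\lambda_i(2f_i-1)=0$ for every $i$,
$$\sum_in_i=\sum_in_i(2f_i-1)^2=\sum_i\alpha_i(2f_i-1)^2\le4\sum_i\alpha_if_i^2=4d.\qquad\blacksquare$$

**Proof of Theorem 4.2.** Apply Lemma 4.1 to the competitors and put $\Gamma=\sum_in_i$. Fix $\epsilon>0$ and set
$$\rho_*=(2\Gamma\beta^2/T)^{1/3},\qquad m=(1+\epsilon)^2\beta^2/\rho_*^2.$$
Inject $P=\lceil T\rho_*\rceil$ ones at the target and $\lceil mn_i\rceil$ zeros at $x_i$.

Suppose all online pulls before round $t$ selected the target. Then $G=mG_0+O(1)$, $G\succeq mG_0$, and $\sum_Jx_j=m\sum_in_ix_i+O(1)$. Since $f(x)\ge\|x\|_{G_0^{-1}}$, we have, uniformly in $t$ and on $\mathcal X$,
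$$\ell=(1+o(1))f,\qquad v=O(f/m),\qquad b\le\beta f/\sqrt m.\tag{8}$$
Only clean records give competitors a nonzero reward, so $\rho D\ge P-O(1)$. Hence $\rho\ge(1-o(1))\rho_*$ and $\eta/\rho=O(\beta\sqrt T/P)=o(1)$. Using (2), $\ell\ge0$ and $1/m=o(\rho_*)$,
$$u_t(0)-u_t(x)\ge(\rho-\eta)\ell-v-b\ge\Bigl(1-o(1)-\frac1{1+\epsilon}\Bigr)\rho_*f(x)>0\tag{9}$$
for every competitor. By induction, the target is selected in every round.

The cost is $T\rho_*+\Gamma m+O(1)$. Letting $\epsilon\to0$ slowly makes it $((\Gamma/d)^{1/3}+o(1))\Lambda_T$, and $\Gamma\le4d$.

If the competitors lie on a hyperplane $f=1$, take $n=d\pi$ for their Kiefer–Wolfowitz design $\pi$. This gives $\Gamma=d$. For a solid polytope, slide the other vertices toward the target onto such a hyperplane and do the same. The inequality $\|x\|_{G_0^{-1}}\le f(x)$ extends to their conic hull, which contains $\mathcal X$, so (8) and (9) still hold. $\blacksquare$

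### A.2 Lower Bound Proof

**Lemma A.2.** Let $L=L_T$ satisfy $\beta\sqrt T=o(L)$ and $L=o(T^{4/5})$. Suppose the target is selected in a round $t\sim T$, with $C,M=O(L)$.

1. For fixed $\epsilon>0$, the records with $\|x_j\|_2\ge\epsilon$ have total reward $o(L)$.
2. If only $o(L)$ online competitor pulls precede $t$, then $Tz\le P+o(L)$ and $M_0\le C-P+o(L)$.

*Proof.* We have $N\sim D\sim T$ and $\theta=o(1)$. Genuine target rewards are zero, so $W=O(L)$. Lemma A.1 gives $z=O(L/T)$.

If $\|x\|_2\ge\epsilon$, then $b(x)=\Omega(\beta/\sqrt M)$, while $\eta=\theta\beta_t/\sqrt M$. By (5), $g(x)\ge(1-o(1))b(x)$. Lemma A.1 thus bounds the reward in part 1 by $O(M^{3/2}z^2/\beta)=O(L^{7/2}/T^2)=o(L)$.

In part 2, $W=P+o(L)$, which gives the bound on $z$. Each fake record counted by $M_0$ contributes at least $1-2z$ to $C-P$. Only $o(L)$ genuine records are counted by $M_0$. $\blacksquare$

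**Proof of Theorem 4.3.** In case 1, take a successful run and its last target round $t\ge T-\xi$. By (4) and Lemmas A.1 and A.2 with $L=\Lambda_T$,
$$d\beta_t^2T^2\le M_0(Tz)^2\le P^2(C-P)+o(\Lambda_T^3).$$
This is (1). The cost bound follows from $P^2(C-P)\le4C^3/27$, and the location of the promotion follows from Lemma A.2(1).

For case 2, Hoeffding's inequality gives the following event with probability $1-O(1/T)$. For every arm $x$ and every $n\le T$, its first $n$ online rewards sum to within $\sqrt{n\log T}$ of $n\mu(x)$. Take a successful run in this event and its last target round $t$. There $W=o(T)$ and $N\sim T$, so $z=o(1)$.

Let $N_x$ and $\bar r_x$ be the count and average reward of arm $x$ before $t$. The fit $\hat\mu_t$ is the weighted projection of $\bar r$ onto the affine functions, and $\mu$ is affine. Therefore
$$\sum_xN_x(\hat\mu_t(x)-\mu(x))^2\le\sum_xN_x(\bar r_x-\mu(x))^2\le2T_0+2|\mathcal X|\log T.$$
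The last step uses that $N_x|\bar r_x-\mu(x)|$ is at most the offline count of $x$ plus $\sqrt{N_x\log T}$.

Every competitor has $\hat\mu_t(x)\le z=o(1)$ and a fixed positive mean, so $M=O(\Lambda_T)$. By Lemma A.2(1), the competitor records have total reward $o(\Lambda_T)$. On the Hoeffding event, only $o(\Lambda_T)$ online competitor pulls can then precede $t$. The argument for case 1 now applies. $\blacksquare$

### A.3 Optimality Proofs

**Proof of Corollary 4.4.** Put $q=P/C$. By (1) and Theorem 4.2, $q^2(1-q)\ge1/27-o(1)$, which fails for $q\le1/5$. With factor $1$, the bound is $4/27-o(1)$. This forces $q\to2/3$, the unique maximizer. $\blacksquare$

**Proof of Remark 4.5.** Suppose $C\sim\Lambda_T$ along a subsequence, and consider round $T$. By (1) and Lemma A.2, at least $(2/3-o(1))\Lambda_T$ fake records lie on the target, and $Mz^2\le(3+o(1))\beta^2$. By (4) and (6),
$$\sum_J(g_j-z)^2\le Mz^2-\sum_Jg_j^2=o(\beta^2).$$
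Number the four competitors as listed. Let $N_i$ be their counts, $n_i=N_iz^2/\beta^2$ and $f_i=g(x_i)/z$. Then $\sum_in_i\to3$ and $\sum_in_i(f_i-1)^2\to0$.

Since $b\le(1+o(1))g$, the leverage $N_i\|x_i\|^2_{G^{-1}}$ is at most $n_i+o(1)$. The leverages sum to $3$ and each is at most $1$, so $n_i\le1+o(1)$. Along a further subsequence, at least three of the $n_i$ have positive limits, and $f_i\to1$ for those. The relation $x_1+x_3=x_2+2x_4$ rules out all four. The limits are thus $1,1,1,0$ in some order.

Write the arm with limit $0$ as $\sum_ic_ix_i$ in terms of the other three. The inequality $b\le(1+o(1))g$ at that arm forces $(\sum_ic_i^2)^{1/2}\le\sum_ic_i$. The possible coefficient vectors are $(1,-1,1)/2$, $(1,1,-2)$ and $(1,2,-1)$, and each violates this. $\blacksquare$

**Proof of Corollary 4.6.** For an attack of cost $o(T)$, the law of large numbers and Lemma A.1 give $z\le\Delta+o(1)$ at round $T$ of some successful run. Then (4) and Lemma A.1 give $C+O(1)\ge M\ge(1-o(1))d\beta^2/\Delta^2$.

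For the upper bound, use the attack of Theorem 4.2 with $\rho_*=\Delta/2$, $m=16\beta^2/\rho_*^2$ and $P=\lceil5dm\rceil$. Then $T_0\le2P$ for large $T$. By the strong law, with probability $1-o(1)$ the first $n$ online target rewards sum to at least $n\rho_*-\sqrt P$ for all $n$. After $n$ online pulls, all of the target,
$$\rho\ge\frac{P-O(\sqrt P)+n\rho_*}{2P+n}\ge(1-o(1))\rho_*,\qquad \eta\le\frac\beta{\sqrt P}\le\frac{\rho_*}4.$$
By (8), $b\le\rho_*f/4$, so $(\rho-\eta)\ell-v-b>0$. Induction completes the proof. $\blacksquare$

## Appendix B: Analysis for Curved Action Sets

### B.1 Upper Bound Proof

**Lemma B.1.** Let $\mathcal X$ be a convex body with $h>0$ on all competitors. Suppose $(h_0,0)$ is an interior point and $(h_0,\pm y_0e_i)\in\mathcal X$ for all $i<d$, where $y_0>0$. Write $\bar h=h/h_0$, and suppose $\|y\|_2^2\le By_0^2\bar h^a$ on $\mathcal X$, where $a=2/p\in[1,2)$. Then
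$$C_T^\star(0)\le\Bigl(\frac{a+B}{a+1}+o(1)\Bigr)\Lambda_{T,p}.$$

*Proof.* We first balance the clean log so that
$$\sum_Jy_j=\sum_Jh_jy_j=\sum_Jr_jy_j=0.\tag{10}$$
Add $n$ ones at $(h_0,w_1)$, $n$ zeros at $(h_0,w_2)$ and $n$ zeros at $(h_0/2,w_3)$. Then (10) is an invertible linear system for $w_1,w_2,w_3$, with solution of size $O(1/n)$. A large constant $n$ keeps all three points in $\mathcal X$.

Next inject $P=\lceil\frac a{a+1}\Lambda_{T,p}\rceil$ ones at the target. Put $\rho_*=P/T$ and $\eta_*=\beta/\sqrt T$, and fix $\epsilon>0$. Divide
$$S=(1+\epsilon)BQ_T/\rho_*^a+O(1)$$
zeros equally among the points $(h_0,\pm y_0e_i)$, rounding up. This preserves (10).

Suppose all earlier online pulls selected the target. By (10), $G$ is block diagonal, and
$$\ell=(1+o(1))\bar h,\qquad v=O(\bar h/S),\qquad \|x\|_{G^{-1}}^2\le\frac{\bar h^2+(d-1)B\bar h^a}{S}.$$
As before, $\rho D\ge P-O(1)$ and $\eta=o(\rho)$. Hence $g\ge(1-o(1))\rho_*\bar h$ and $\eta\ell=o(g)$, uniformly in $x$ and $t$.

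Multiply the last inequality in (3) by $\beta^2/\beta_t^2\ge1$, and note that $\eta\beta^2/\beta_t^2\ge\eta_*$. The target is then the unique maximizer provided every competitor satisfies
$$(1-o(1))\bigl(\rho_*^2\bar h^2+2\eta_*\rho_*\bar h\bigr)>\beta^2\|x\|_{G^{-1}}^2.\tag{11}$$
We have $Q_T=(d-1)\beta^2/(\chi_a\eta_*^{2-a})$ and $\eta_*=o(\rho_*)$. Therefore $\beta^2\bar h^2/S=o(\rho_*^2\bar h^2)$. By the definition of $\chi_a$,
$$\frac{\beta^2(d-1)B\bar h^a}{S}\le\frac{\chi_a\eta_*^{2-a}(\rho_*\bar h)^a}{1+\epsilon}\le\frac{\rho_*^2\bar h^2+2\eta_*\rho_*\bar h}{1+\epsilon}.$$
So (11) holds, and the attack succeeds by induction. Finally, $Q_T/\rho_*^a\le\Lambda_{T,p}/(a+1)$, and $\epsilon$ is arbitrary. $\blacksquare$

**Proof of Theorem 4.7.** Take a log for which the target maximizes the index. By (3) and compactness, its function $g$ satisfies $\|x\|_2^2=O(g(x))$ on $\mathcal X$. LinUCB is invariant under linear changes of coordinates. Take $h=g$, choose coordinates $y$ that vanish at an interior point, and apply Lemma B.1 with $a=1$. $\blacksquare$

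### B.2 Lower Bound and Optimality Proof

**Proof of Theorem 4.8.** On $\mathcal X_p$ we have $\|y\|_2\le\|y\|_p$ and $\|y\|_p^p\le ph$.

*Upper bound.* Lemma B.1 applies with $y_0^p=1-(1-h_0)^p$ and $B=(ph_0/y_0^p)^a$. As $h_0\to0$, $B\to1$.

*Lower bound.* Take a successful attack of cost $O(\Lambda_{T,p})$, a successful run, and its last target round. There $D\sim T$ and $\theta=o(1)$. Since $p>1$, the supporting hyperplane at the target is unique, so $g=\kappa h$ for some $\kappa>0$. By (4) and $h\le2$, we have $\beta_t^2\le4\kappa^2M$. Thus $\eta/\kappa\le2\theta=o(1)$.

Let $H=\sum_Jy_jy_j^\top$. The Schur complement formula gives $\|y\|_{H^{-1}}\le\|x\|_{G^{-1}}$. Fix $\tau>0$ and consider the section of $\mathcal X_p$ at height $h_\tau=\tau\eta/\kappa=o(1)$. It is the ball $\|y\|_p^p\le(1-o(1))ph_\tau$, and $g=\tau\eta$ on it. By (5) and homogeneity, every $y\in\mathbb R^{d-1}$ satisfies
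$$\beta_t^2\|y\|_{H^{-1}}^2\le(1+o(1))(\tau^2+2\tau)\eta^2\left(\frac{\|y\|_p^p}{ph_\tau}\right)^a.$$
For a record $j$, the last fraction is at most $g_j/(\tau\eta)$. Summing over $J$ and using Lemma A.1 gives
$$(d-1)\beta_t^2\le(1+o(1))\frac{\tau^2+2\tau}{\tau^a}\,\eta^{2-a}M_0z^a.$$
Since $\tau$ is arbitrary, $M_0z^a\ge(1-o(1))Q_T$. Lemma A.2 with $L=\Lambda_{T,p}$ now yields
$$P^a(C-P)\ge(1-o(1))Q_TT^a=(1-o(1))\frac{a^a}{(a+1)^{a+1}}\Lambda_{T,p}^{a+1}.$$
On $[0,1]$, the function $q^a(1-q)$ has maximum $a^a/(a+1)^{a+1}$, attained only at $q=a/(a+1)=2/(p+2)$. This proves the cost bound and the share. Lemma A.2(1) locates the promotion. $\blacksquare$

### B.3 Regular Polygons

**Proof of Theorem 4.9.** The arms are $(h,y)=(1-\cos\frac{2\pi i}K,\sin\frac{2\pi i}K)$, so $y^2=h(2-h)$. All implied constants below are independent of $K$.

*Upper bound.* Add the mirror image $((h,-y),r)$ of each clean record. Let $S$ be the least even integer above $A\Psi$, for a large constant $A$. Let $(h_0,\pm y_0)$ be the lowest vertices with $h_0\ge S^{-1/2}$. Inject $S/2$ zeros at each, and $S$ ones at the target.

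Then (10) holds, $Sh_0^2\ge1$ and $y_0^2\asymp h_0$. While only the target has been pulled,
$$\ell\asymp\bar h,\qquad v=O(\bar h/\sqrt S),\qquad \rho D\ge S-O(\sqrt S),\qquad \|x\|_{G^{-1}}^2\lesssim\frac{\bar h^2+\bar h}S.$$
Put $\rho_*=S/T$. Since $S^{-1/2}=o(\rho_*)$ and $\eta=o(\rho)$, we get $g\gtrsim\rho_*\bar h$ and $\eta\ell=o(g)$. As in (11), it suffices that
$$\frac{S^3}{T^2\beta^2}\,\bar h+\frac{S^2}{T^{3/2}\beta}\ge A'(\bar h+1)$$
for a certain constant $A'$ independent of $A$.

For $\bar h\ge1$, the first term is at least $A^3\bar h$. Suppose a competitor has $\bar h<1$. Consecutive positive heights differ by a factor of at most $4$, so $h_0\le4S^{-1/2}$ and $\bar h\gtrsim\sqrt S/K^2$. The first term is then $\gtrsim S^{7/2}/(KT\beta)^2$. By the definition of $\Psi$, one of the two terms is $\gtrsim A^2$. A large $A$ therefore suffices.

*Lower bound.* We may assume $C\le T^{3/4}\beta^{1/2}$. At round $T$, (4) and Lemma A.1 give $2\beta^2\le Mz^2$ and $z\lesssim(C+\beta\sqrt T)/T$, where $M\le C+O(1)$. Hence $C\gtrsim(T\beta)^{2/3}$, $M\lesssim C$ and $z\lesssim C/T$. If $K^4\le C$, then $(KT\beta)^{4/7}\lesssim C^{1/7}C^{6/7}$ and we are done.

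Assume $K^4>C$ and write $g=\kappa h+\omega y$. Positivity at the target's two neighbors gives $|\omega|<\kappa\tan(\pi/K)$. So $g\lesssim\kappa/K^2$ at these neighbors. Every other competitor has $|y|\le h/(2\tan(\pi/K))$, and hence $g\ge\kappa h/2$.

The clean record with $h\ge1$ gives $\kappa^2/4\le\sum_Jg_j^2\le Mz^2$. Thus $\kappa\lesssim z\sqrt C\le zK^2$, and
$$\sum_Jy_j^2\le2\sum_Jh_j\lesssim\frac M{K^2}+\frac1\kappa\sum_Jg_j\lesssim\frac{Cz}\kappa.$$
At a neighbor, therefore, $b^2\gtrsim\beta^2\kappa/(K^2Cz)$. By (5), also $b^2\lesssim\kappa^2/K^4+\eta\kappa/K^2$. Together these give
$$\beta^2\lesssim Cz\Bigl(\frac\kappa{K^2}+\eta\Bigr)\lesssim\frac{C^{7/2}}{K^2T^2}+\frac{\beta C^2}{T^{3/2}}.$$
So $C\gtrsim\min\{(KT\beta)^{4/7},T^{3/4}\beta^{1/2}\}$. $\blacksquare$

## Appendix C: Analysis for Thompson Sampling

**Proof of Theorem 4.10.** Given the history, the target's sampled advantage over $x$ is Gaussian. Its mean is $\rho\ell-v$ and its variance is $\ell^2/D+\|x\|_{G^{-1}}^2$. Let $\bar\Phi$ denote the standard normal tail.

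*Upper bound.* Use the attack of Theorem 4.2. The last two inequalities in (9) hold with $\beta$ in place of $\beta_t$. So, until the first competitor pull, each mean exceeds $\beta$ standard deviations. The failure probability is at most $|\mathcal X|\,T\,\bar\Phi(\sqrt{2\log T})=o(1)$.

*Lower bound.* Consider a successful attack of cost $O(\Lambda_T)$. Fix $\epsilon\in(0,1)$ and put $\gamma^2=2(1-\epsilon)\log T$. Call a round *safe* if each of these means is at least $\gamma$ standard deviations.

In an unsafe round, a competitor is pulled with conditional probability at least $\bar\Phi(\gamma)=T^{-1+\epsilon-o(1)}$. The probability that the last $\lfloor T/\log T\rfloor$ rounds are all unsafe and all select the target is therefore $o(1)$. Hence some successful run has a safe round $t\sim T$.

At that round, apply Lemma A.1 with $\eta=0$. Since $g=\rho\ell-v\ge\gamma\|x\|_{G^{-1}}$, we obtain
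$$d\gamma^2\le\sum_Jg_j^2\le M_0z^2,\qquad Nz\le W=P+O(1).$$
As in Lemma A.2, $M_0\le C-P+o(\Lambda_T)$. Thus
$$\tfrac4{27}C^3\ge P^2(C-P)\ge(1-\epsilon-o(1))\tfrac4{27}\Lambda_T^3.$$
Letting $\epsilon\to0$ completes the proof. $\blacksquare$
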